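\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LIN}{\mathit{LIN}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}

\title{Bayesian Agency with Large Type Spaces:\\ Linear Contracts versus Tractable Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian \emph{principal-agent} problems whose prior over agent types is too large to be listed, and is available through samples or through a circuit that generates them. For listed priors, optimal single contracts are \textsf{NP}-hard to approximate, but near-optimal \emph{menus of randomized contracts} can be computed in polynomial time. We ask whether efficient mechanisms can still beat \emph{linear contracts} without the list, and we show that the answer is governed by the number of actions.

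First, assuming subexponential hardness of Learning with Errors, we prove that no polynomial-time algorithm designs incentive-compatible direct mechanisms that beat the best linear contract by a constant $\epsilon>0$, even if a single contract is promised to extract all but $\epsilon$ of the surplus. This holds for every fixed profile of rewards and costs, and it makes the additive loss $1/e$ of linear contracts optimal. Then, we show that the situation is reversed for any constant number of actions. From samples of an arbitrary prior, we compute in polynomial time an explicit menu that comes within any additive constant of the best contract with bounded payments. The menu implements a solution of a linear relaxation directly, and a semidefinite version reduces the exponent of the running time to roughly the square root of the number of actions. Under cryptographic assumptions, the exponent must grow with the number of actions, and the additive guarantee cannot be made multiplicative, even with two actions.
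\end{abstract}

\section{Introduction}

In a \emph{principal-agent} problem, one party pays another for work that she cannot monitor. The agent privately chooses a costly action, the action produces a random outcome, and a \emph{contract} says how much each outcome pays. In the \emph{Bayesian} version, the costs and the outcome distributions depend on a private type, drawn from a prior. In practice, principals often use \emph{linear} contracts, which hand over a fixed share of the reward and ignore everything else that is observed.

Castiglioni, Marchesi, and Gatti~\cite{cmg21} proposed a computational explanation for this. Linear contracts may be far from optimal, but it is \textsf{NP}-hard to compute a contract with substantially better worst-case guarantees. They left open what can be achieved when the agent has few actions. Later, the same authors found a way around the hardness~\cite{cmg22}: if the agent may choose from a menu of lotteries over contracts, a near-optimal menu can be computed in polynomial time. So the explanation fails as soon as the principal can use general mechanisms.

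That algorithm needs a list of all the types. Consider a platform that pays freelancers according to detailed performance records. A type contains a distribution over records for every action, so the number of types can be exponential in the number of records, and the next freelancer is unlikely to equal any earlier one. The platform has data, or at best a generative model. In this paper, we compare linear contracts with \emph{all} tractable mechanisms in this setting.

\subsection{Original Contributions}

Let $n$ be the number of actions and $m$ the number of outcomes. A mechanism is \emph{tractable} if it is direct and incentive compatible, and it can be both designed and executed in polynomial time. It may be randomized, use large payments, and describe an exponentially large menu. Section~\ref{sec:prel} gives the definitions, and Section~\ref{sec:lin} shows that the worst-case additive loss of linear contracts with respect to the full surplus is $1/e$.

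In Section~\ref{sec:hard}, we prove that linear contracts are optimal among tractable mechanisms, assuming that Learning with Errors (LWE) is subexponentially hard. Fix any list of expected rewards and costs, and any $\epsilon>0$. For every efficient algorithm there is an instance with these rewards and costs in which a single contract extracts all but $\epsilon$ of the surplus, while the algorithm gains at most $\epsilon$ over a linear contract (Theorem~\ref{thm:lwe}). The algorithm is given a circuit that samples the prior, so the obstacle is purely computational.

In Section~\ref{sec:easy}, we give unconditional algorithms for few actions. For constants $n$, $H$, and $\epsilon$, we compute from samples, in time polynomial in $m$, an explicit menu that is within $\epsilon$ of the best contract with payments at most $H$ (Theorem~\ref{thm:lp}). The prior is arbitrary. Finding a single contract with this guarantee is \textsf{NP}-hard for suitable constants, by the reduction behind~\cite[Theorem~7]{cmg21}. The main idea is that the contract need not exist. We solve a Sherali--Adams relaxation, whose solution describes only a few payments at a time, and we let the agent choose which payments to inspect. This choice is a menu, and the principal earns at least the value of the relaxation, up to the sampling error. A sum-of-squares version reduces the exponent from $\widetilde O(nH^2)$ to $\widetilde O(\sqrt{nH})$ for fixed $\epsilon$, with an exponentially small violation of incentive compatibility (Theorem~\ref{thm:sdp}).

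Two further lower bounds in Section~\ref{sec:hard} show that the form of these guarantees is necessary. If local pseudorandom generators of every polynomial stretch exist, the exponent must grow with $n$ just to beat linear contracts (Theorem~\ref{thm:prg}). Under subexponential LWE, no tractable mechanism is guaranteed to beat linear contracts by a factor $1+\epsilon$, even with two actions and an arbitrarily large constant gap between optimal and linear contracts (Theorem~\ref{thm:two}). For large type spaces, this answers the question about few actions: additive approximation is tractable, and multiplicative approximation is not.

\subsection{Related Works}

Carroll~\cite{carroll} justifies linear contracts by robustness, and D\"utting et al.~\cite{drt19} bound their loss for a known agent. For listed priors, single contracts and deterministic menus are hard to approximate~\cite{cmg21,gsw,cmg22}. Randomized menus are tractable~\cite{cmg22,gan} and can be much more profitable~\cite{gswz}. The hardness proofs in these works restrict the form of the mechanism, and ours do not.

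The closest work on large type spaces is by D\"utting et al.~\cite{dfps}. They show that polynomially many sampled types suffice to learn a bounded contract, and that no finite number suffices for unbounded contracts. Their algorithm for bounded contracts needs an optimization oracle to be time-efficient. Bernasconi et al.~\cite{bcc} give an additive approximation scheme for single-dimensional types. To our knowledge, no polynomial-time scheme was known for arbitrary sampled priors, even with two actions. Optimizing a menu on the sample does not provide one, since such menus overfit, as Dughmi et al.~\cite{dhn} show for auctions. Their lower bound for general auctions is information-theoretic, and the one of Daskalakis et al.~\cite{ddt} concerns exact optimization. In our hard instances, a nearly optimal mechanism is a single bounded contract.

We borrow several tools. Cryptographic hardness against arbitrary representations goes back to Kearns and Valiant~\cite{kv}; see~\cite{dv} for the use of local generators. Our reductions use Regev's encryption scheme~\cite{regev}, the Aaronson--Wigderson protocol~\cite{aw} in the distributed form of~\cite{arw}, replicated secret sharing~\cite{isn}, and a polynomial approximation similar to Daniely's~\cite{daniely}. Our algorithms use the hierarchies of~\cite{sa,lasserre}, the square-root degree of the OR function~\cite{ns}, and the device of shifting a contract toward the rewards~\cite{drt21}.

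\section{Preliminaries}\label{sec:prel}

Section~\ref{sec:model} defines instances and benchmarks, while Section~\ref{sec:mech} defines tractable mechanisms.

\subsection{The Bayesian Principal-Agent Problem}\label{sec:model}

There is a set $A$ of $n\ge2$ actions and a set $\Omega$ of $m\ge2$ outcomes, with rewards $r\in[0,1]^\Omega$. A \emph{type} $\theta$ assigns to each action $a$ a distribution $F_{\theta,a}$ over $\Omega$ and a cost $c_{\theta,a}\in[0,1]$, and some action has zero cost. These numbers are rational. We let $\Theta$ be the set of all types. The prior $\mu$ has finite support, of arbitrary size.

A \emph{contract} is a vector $p\in\mathbb R_+^\Omega$. Action $a$ gives the agent and the principal, respectively,
\[
u_\theta(p,a)=\langle F_{\theta,a},p\rangle-c_{\theta,a}
\qquad\text{and}\qquad
\pi_\theta(p,a)=\langle F_{\theta,a},r-p\rangle .
\]
The agent obtains $U_\theta(p)=\max_a u_\theta(p,a)\ge0$ and breaks ties in the principal's favor. For an integer $H\ge1$, let $\OPT_H$ be the principal's highest expected utility from a contract in $[0,H]^\Omega$. Let $\LIN$ be her highest expected utility from a linear contract $\alpha r$ with $\alpha\in[0,1]$, and let $W=\E_{\theta\sim\mu}[U_\theta(r)]$ be the \emph{full surplus}. Then $\LIN\le\OPT_1\le\OPT_H\le W$.

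A \emph{profile} is a finite list of rational pairs $(R_i,c_i)\in[0,1]^2$ in which some $c_i$ is zero. An instance \emph{has} this profile if, for every type in the support, each pair is the expected reward and the cost of some action, and each remaining action has expected reward $R_i$ and cost at least $c_i$ for some $i$. The values $\LIN$ and $W$ then depend only on the profile.

\subsection{Tractable Mechanisms}\label{sec:mech}

A \emph{mechanism} $\gamma$ maps each report $\theta\in\Theta$ to a finitely supported distribution $\gamma^\theta$ over pairs $(p,a)$ of a contract and a recommended action. It is \emph{$\xi$-incentive compatible} ($\xi$-IC) if
\begin{equation}\label{eq:ic}
\E_{(p,a)\sim\gamma^\theta}[u_\theta(p,a)]\ \ge\ \E_{(p,a)\sim\gamma^{\theta'}}[U_\theta(p)]-\xi
\qquad\text{for all }\theta,\theta'\in\Theta,
\end{equation}
and IC if this holds with $\xi=0$. Its \emph{value} is $\E_{\theta\sim\mu}\E_{(p,a)\sim\gamma^\theta}[\pi_\theta(p,a)]$. Any finite menu of lotteries over contracts defines an IC mechanism, in which each type receives its favorite lottery and best responds.

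A \emph{design algorithm} receives $A$, $\Omega$, $r$, and either independent samples from $\mu$ or a circuit that samples $\mu$ from random bits. It outputs a randomized program that samples from $\gamma^\theta$ on input $\theta$. The algorithm is $\xi$-IC if its output is always $\xi$-IC, and its value is the expected value of its output. Running times cover both the algorithm and the program, and they omit polynomial factors in the bit length of the numbers and in the size of the circuit. Polynomial time means polynomial in $n$ and $m$.\footnote{An indirect mechanism whose near-optimal strategies are efficiently computable can be simulated by a direct one. Mechanisms that rely on the agent to solve an intractable problem are outside the model. Programs may toss coins with rational biases.}

\section{Linear versus Optimal Contracts}\label{sec:lin}

We need two elementary facts. The first is a standard equal-revenue calculation.

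\begin{observation}\label{obs:e}
Every instance satisfies $W-\LIN\le1/e$, and there are profiles for which $W-\LIN$ is arbitrarily close to $1/e$.
\end{observation}

\begin{proof}
The convex function $\alpha\mapsto\E[U_\theta(\alpha r)]$ goes from $0$ to $W$ on $[0,1]$. Almost everywhere, its derivative is the expected reward under $\alpha r$, which is at most $\min\{1,\LIN/(1-\alpha)\}$. Integrating gives $W-\LIN\le\LIN\ln(1/\LIN)\le1/e$.

For the second claim, take $R_i=(1-1/J)^{J-i}$ and $c_i=R_i-R_0(1+i/J)$ for $i=0,\dots,J$. Then $R_i-R_{i-1}=R_i/J$ and $c_i-c_{i-1}=(R_i-R_0)/J$. So $i$ is weakly preferred to $i-1$ only if $(1-\alpha)R_i\le R_0$. Hence $\LIN=R_0$ and $W=2R_0$, where $R_0\to1/e$ as $J\to\infty$.
\end{proof}

The second fact says that approximate best responses to success-or-failure payments do not help the principal much.

\begin{lemma}\label{lem:approx}
Fix a profile and numbers $\alpha,\beta,\Delta\ge0$. Suppose that $R_i(\alpha-\beta)-c_i\ge R_j(\alpha-\beta)-c_j-\Delta$ for all $j$. Then, for every $\eta\in(0,1)$,
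\[
R_i(1-\alpha)-(1-R_i)\beta\ \le\ \LIN+\eta+\Delta/\eta .
\]
\end{lemma}

\begin{proof}
Let $t=\alpha-\beta$. The left-hand side equals $(1-t)R_i-\beta$, so the case $t\ge1$ is immediate. If $0\le t<1$, let $j$ be the response to the linear contract $t+\eta(1-t)$. Adding its optimality condition to the hypothesis gives $\eta(1-t)(R_j-R_i)\ge-\Delta$. Thus $\LIN\ge(1-\eta)(1-t)R_j\ge(1-t)R_i-\eta-\Delta/\eta$.

If $t<0$, we use that the left-hand side is at most $R_i$. Take $j$ with $c_j=0$, so that $R_j\le\LIN$. If $R_i\le R_j$, we are done. Otherwise, the hypothesis gives $c_i\le\Delta$. It then also holds for $\alpha=\beta=0$, and the previous case bounds $R_i$.
\end{proof}

\section{Linear Contracts versus Tractable Mechanisms}\label{sec:hard}

Section~\ref{sec:main} proves the main lower bound. Section~\ref{sec:prg} shows that the exponent must depend on $n$, and Section~\ref{sec:two} treats multiplicative guarantees.

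\subsection{The Limits of Tractable Mechanisms}\label{sec:main}

Let $N=h^2$ for an integer $h\to\infty$, let $q$ be the least prime above $N^3$, and let $M=2(N+1)\lceil\log_2q\rceil$. An LWE input consists of $M$ pairs $(\bv_j,b_j)$ with independent uniform $\bv_j\in\F_q^N$. In the \emph{structured case}, $b_j=\langle\bv_j,\bs\rangle+e_j$, where $\bs\in\F_q^N$ is uniform and the $e_j$ are independent centered Gaussians of variance $N$, rounded to integers. In the \emph{uniform case}, the $b_j$ are independent and uniform.

\begin{assumption}[Subexponential LWE]\label{ass:lwe}
Every randomized algorithm running in time $2^{O(\sqrt N\log^3N)}$ distinguishes the two cases with advantage $o(1)$.
\end{assumption}

Regev~\cite{regev} gives a quantum reduction from worst-case lattice problems to LWE, and the best known algorithms for these parameters take time $2^{\Omega(N)}$. A \emph{ciphertext} $(\bv,b)$ is the sum of a uniformly random subset of the $M$ pairs.

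\begin{observation}[Essentially in~\cite{regev}]\label{obs:regev}
With probability $1-o(1)$ over the LWE input, the following holds, with distances measured in total variation.
\begin{enumerate}
\item In the structured case, $\bv$ is $o(1)$-close to uniform, and $b-\langle\bv,\bs\rangle$ always has a representative in $[-MN,MN]$, where $MN=o(q)$.
\item In the uniform case, $(\bv,b)$ is $o(1)$-close to uniform on $\F_q^{N+1}$.
\end{enumerate}
\end{observation}

\begin{proof}
Gaussian tails give $|e_j|\le N$ for all $j$. The uniformity claims follow from the leftover hash lemma and Markov's inequality, since $2^M\ge q^{2(N+1)}$.
\end{proof}

\begin{theorem}\label{thm:lwe}
Suppose that Assumption~\ref{ass:lwe} holds, and fix a profile and $\epsilon\in(0,1)$. For every polynomial-time $(\epsilon^2/32)$-IC design algorithm that receives a sampling circuit, there is an instance with this profile in which $\OPT_1\ge W-\epsilon$ and the algorithm has value at most $\LIN+\epsilon$.
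\end{theorem}

We first describe the economic part of the reduction, which is shared with Theorem~\ref{thm:prg}.

\paragraph{Construction}
Let $i^\star$ maximize $R_i-c_i$. We are given a finite set $S$ of \emph{signals} and a finite set $G$ of \emph{methods}. A \emph{context} $z$ assigns to each method $g$ a distribution $\mathcal D_{z,g}$ over $S$. A type is described by a context $z$ and a set $Y\subseteq G$ of \emph{locked} methods.

The outcomes are the signals and $\omega_1$, all with reward $1$, and $\omega_0$, with reward $0$. We add one method that is never locked and whose distribution is concentrated on $\omega_1$. There is an action $(g,i)$ for every method $g$ and every pair $i$ of the profile. With probability $R_i$ its outcome is drawn from $\mathcal D_{z,g}$, and otherwise it is $\omega_0$. Its cost is $1$ if $g\in Y$ and $i\ne i^\star$, and $c_i$ otherwise. Every distribution over pairs $(z,Y)$ defines an instance with the given profile.

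\begin{definition}
A distribution over pairs $(z,Y)$ is \emph{$\delta$-planted} if there is a set $X\subseteq S$ such that, for every $(z,Y)$ in the support, some $g\in Y$ has $\mathcal D_{z,g}(X)=1$ and every $g\notin Y$ has $\mathcal D_{z,g}(X)\le\delta$. It is \emph{$\delta$-diffuse} if $\E_z[\max_g\Pr(g\in Y\mid z)]\le\delta$.
\end{definition}

\paragraph{Overview}
An agent who uses a locked method cannot profitably reduce her effort. If the prior is planted, paying only on $X$ steers her to such a method and leaves her almost no rent. If the prior is diffuse, the method rewarded after a given report is unlocked for most other types with the same context. Those types can copy the report and reduce their effort, so the mechanism has to concede the rents of a linear contract.

\begin{lemma}\label{lem:lock}
If the prior is $\delta$-planted, then $\OPT_1\ge W-\delta$. If it is $\delta$-diffuse and $0<\delta+\xi<1$, then every $\xi$-IC mechanism satisfies
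\[
\E_{\theta\sim\mu}\E_{(p,a)\sim\gamma^\theta}\big[\max\{\pi_\theta(p,a),0\}\big]\le\LIN+2\sqrt{\delta+\xi}.
\]
\end{lemma}

\begin{proof}
\textbf{Completeness.} We may assume $W>\delta$. Pay $(c_{i^\star}+\delta)/R_{i^\star}<1$ on $X$, and nothing elsewhere. An unlocked method gives the agent at most $\delta$, and an action of cost $1$ gives at most $0$. An action $(g,i^\star)$ gives at most $\delta$, with equality if $\mathcal D_{z,g}(X)=1$. The latter action is therefore a best response, and it gives the principal $W-\delta$.

\textbf{Soundness.} Draw $z$, and then draw $Y$ and $Y'$ independently given $z$. Let $\theta=(z,Y)$, $\theta'=(z,Y')$, and $\bar\theta=(z,\emptyset)$. Draw $(p,a)\sim\gamma^\theta$ and $(p',a')\sim\gamma^{\theta'}$ independently. Let $g'$ be the method of a best response of $\bar\theta$ to $p'$. Locking raises a cost by at most $1$, so
\[
U_\theta(p')\ge U_{\bar\theta}(p')-\mathbf 1[g'\in Y].
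\]
Given $z$, the method $g'$ is independent of $Y$, and hence $\Pr(g'\in Y)\le\delta$. Moreover, $(z,p)$ and $(z,p')$ have the same distribution. By~\eqref{eq:ic},
\[
\E[u_{\bar\theta}(p,a)]\ge\E[u_\theta(p,a)]\ge\E[U_\theta(p')]-\xi\ge\E[U_{\bar\theta}(p)]-\delta-\xi .
\]
Thus $\Delta=U_{\bar\theta}(p)-u_{\bar\theta}(p,a)\ge0$ has expectation at most $\delta+\xi$. Write $a=(g,i)$, and compare $a$ with the actions $(g,j)$. Lemma~\ref{lem:approx}, with $\alpha=\langle\mathcal D_{z,g},p\rangle$ and $\beta=p_{\omega_0}$, gives $\max\{\pi_\theta(p,a),0\}\le\LIN+\eta+\Delta/\eta$. Set $\eta=\sqrt{\delta+\xi}$ and take expectations.
\end{proof}

The positive part matters, because a mechanism could hide very large payments in events too rare to be sampled. We use Lemma~\ref{lem:lock} through the following \emph{profit experiment}. Run the design algorithm, draw a fresh type $\theta$ and $(p,a)\sim\gamma^\theta$, and accept with probability $\max\{\pi_\theta(p,a),0\}\in[0,1]$. The acceptance probability is at least the value of the algorithm. For $\delta=\xi=\epsilon^2/32$, it is at most $\LIN+\epsilon/2$ on a $\delta$-diffuse prior.

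\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Let $\delta=\epsilon^2/32$. Arrange each $\bv\in\F_q^N$ as an $h\times h$ matrix. Let $\hat\bv:\F_q\to\F_q^h$ be the polynomial curve of degree less than $h$ whose value at $y=1,\dots,h$ is row $y$. The methods are the polynomials over $\F_q$ of degree at most $2h-2$, and $S=\F_q^{h+2}$.

Given an LWE input, we generate a type from a ciphertext $(\bv,b)$. The context is $\bv$, and $\mathcal D_{\bv,g}$ is the distribution of $(y,\hat\bv(y),g(y))$ for a uniform $y\in\F_q$. A method $g$ is locked if $b-\sum_{y=1}^hg(y)$ has a representative in $[-MN,MN]$. Both $n$ and $m$ are $2^{O(\sqrt N\log N)}$, and a circuit sampling this prior can be built within the same bound.

Suppose that the conclusions of Observation~\ref{obs:regev} hold. In the structured case, let
\[
X=\{(y,\mathbf x,w)\in S: w=\langle\mathbf x,\hat\bs(y)\rangle\},\qquad g^\star(y)=\langle\hat\bv(y),\hat\bs(y)\rangle .
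\]
Since $\sum_{y=1}^hg^\star(y)=\langle\bv,\bs\rangle$, the method $g^\star$ is locked, and $\mathcal D_{\bv,g^\star}(X)=1$. Any other polynomial $g$ agrees with $g^\star$ on at most $2h-2$ points, so $\mathcal D_{\bv,g}(X)\le2h/q$. The prior is therefore $\delta$-planted for large $N$.

In the uniform case, $\sum_{\bv}\max_g\Pr(\bv\text{ is drawn and }g\in Y)$ equals $(2MN+1)/q$ for an exactly uniform $(\bv,b)$. It increases by at most the total variation distance for any other distribution. So the prior is $\delta$-diffuse for large $N$.

If the theorem failed, the profit experiment would accept with probability at least $\LIN+\epsilon-o(1)$ in the structured case, and at most $\LIN+\epsilon/2+o(1)$ in the uniform case. It runs in time $2^{O(\sqrt N\log N)}$, contradicting Assumption~\ref{ass:lwe}.
\end{proof}

A linear contract within any additive constant of $\LIN$ can be learned from samples in polynomial time~\cite[Theorem~5.4]{dfps}. Together with Observation~\ref{obs:e}, this gives the exact threshold.

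\begin{corollary}
Under Assumption~\ref{ass:lwe}, the infimum of the additive losses with respect to $\OPT_1$ that polynomial-time IC design algorithms can guarantee is $1/e$.
\end{corollary}

\subsection{The Limits of Fixed Exponents}\label{sec:prg}

In the instances above, $n$ grows with $m$. To obtain instances with constant $n$, we use Goldreich's generator~\cite{goldreich} with polynomial stretch; see~\cite{ar,dv} for discussions of assumptions of this form.

\begin{assumption}[Local pseudorandom generators]\label{ass:prg}
For every integer $C$ there are $k\ge2$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $s\in\{0,1\}^N$ be uniform, and draw $N^C$ independent uniform $k$-tuples $\bv$ of distinct elements of $[N]$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the pairs $(\bv,P(s_{v_1},\dots,s_{v_k}))$ from pairs $(\bv,b)$ with independent uniform bits $b$.
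\end{assumption}

\begin{theorem}\label{thm:prg}
Suppose that Assumption~\ref{ass:prg} holds, and fix a profile, $\epsilon\in(0,1)$, and an integer $C$. There is a constant $n$ with the following property. For every $(\epsilon^2/32)$-IC design algorithm that receives samples and runs in time $O(m^C)$ on instances with $n$ actions, there is such an instance with this profile in which $\OPT_1\ge W-\epsilon$ and the algorithm has value at most $\LIN+\epsilon$.
\end{theorem}

\begin{proof}
\textbf{Construction.} Let $\delta=\epsilon^2/32$, and take $k$ and $P$ for the exponent $C+1$. Choose a constant $K$ such that $K'=\lceil\delta K\rceil$ satisfies $2^{K-\binom{K'}{k}}\le\delta$, which is possible because $k\ge2$. Let $\mathcal K$ be the family of $k$-subsets of $[K]$, and let $\Sigma=\{0,1\}^{\mathcal K}$. The signals are $S=[N]\times\Sigma$ and the methods are $G=\Sigma^K$. Thus $n$ is constant and $m=O(N)$.

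The context is a uniform tuple $(v_1,\dots,v_K)$ of distinct elements of $[N]$. Method $g$ produces the signal $(v_i,g_i)$ for a uniform $i\in[K]$. A type also has a bit $b_T$ for each $T\in\mathcal K$. We say that $g$ \emph{passes} $T$ if $P((g_{i,T})_{i\in T})=b_T$. A method is locked if there is a set $I\subseteq[K]$ of size $K'$ such that it passes every $T\subseteq I$.

\textbf{Completeness.} Fix a seed $s^T\in\{0,1\}^N$ for each $T$, and set $b_T=P((s^T_{v_i})_{i\in T})$. Let $s(v)=(s^T_v)_T\in\Sigma$ and $X=\{(v,s(v)):v\in[N]\}$. The method $g^\star=(s(v_i))_i$ passes every $T$ and always produces a signal in $X$. A method that does so with probability above $\delta$ agrees with $g^\star$ in at least $K'$ positions, so it is locked. Hence the prior is $\delta$-planted.

\textbf{Soundness.} If the bits $b_T$ are independent and uniform, a union bound over $I$ shows that each method is locked with probability at most $\delta$, in every context. Hence the prior is $\delta$-diffuse.

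If the theorem failed, the profit experiment would distinguish the first prior, with independent uniform seeds, from the second one with advantage $\epsilon/2$. It uses polynomial time and at most $N^{C+1}$ types. Replace the bits $b_T$ by uniform bits, one set $T$ at a time. Consecutive hybrids can be simulated from a challenge for Assumption~\ref{ass:prg}: place each challenge tuple in the positions $T$, complete it to a uniform context, and generate the other bits directly. Each of the constantly many steps changes the acceptance probability by $o(1)$, a contradiction.
\end{proof}

\subsection{The Limits of Multiplicative Approximations}\label{sec:two}

When the surplus is small, two actions are enough for hardness. The idea is to let the outcomes carry an encryption of the agent's cost.

\begin{theorem}\label{thm:two}
Suppose that Assumption~\ref{ass:lwe} holds, and fix $\rho\ge1$ and $\epsilon>0$. For every polynomial-time $2^{-m}$-IC design algorithm that receives a sampling circuit, there is an instance with two actions in which $\OPT_1\ge\rho\,\LIN>0$ and the algorithm has value at most $(1+\epsilon)\LIN$.
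\end{theorem}

\begin{proof}
\textbf{Construction.} Let $Q$ be a power of two with $\sum_{t=1}^Q1/t>2\rho$. Let $D=2\lceil\sqrt N\log^2N\rceil$ and $\kappa=N^{-D-1}$. For every $z=(\bv,b)\in\F_q^{N+1}$ and $t\in[Q]$ there is a type $(z,t)$ with two actions.
\begin{itemize}
\item \emph{Opting out} costs nothing and produces an outcome $\omega_0$ with reward $0$.
\item \emph{Working} costs $1/2-\kappa/t$ and produces the outcome $(b,i_1,v_{i_1},\dots,i_D,v_{i_D})$ for independent uniform $i_j\in[N]$. All such outcomes have reward $1/2$.
\end{itemize}
The prior draws a uniform $t$, and obtains $z$ by adding $\lfloor tq/Q\rfloor$ to the last coordinate of a ciphertext. We have $1/\kappa\le m=2^{O(\sqrt N\log^3N)}$. A linear contract that makes exactly $t\ge1$ cost levels work earns at most $\kappa/t$ from each, so $\LIN=\kappa/Q$.

\textbf{Completeness.} Consider the structured case, and assume the conclusions of Observation~\ref{obs:regev}. For $y\in\F_q$, let $\{y\}\in(-1/2,1/2)$ be its centered representative divided by $q$. Define the real number
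\[
\zeta=\{b\}-\sum_{i=1}^N\{v_is_i\}.
\]
Then $\zeta\equiv t/Q+o(1)\pmod 1$. For uniform $\bv$ the summands are independent and have mean zero. By Chebyshev's inequality, $|\zeta|\le\sqrt N\log N$ with probability $1-o(1)$ under the prior.

Fix a real trigonometric polynomial $\psi$ of period $1$ with $\psi(t/Q)^2=3/(4t)$ for $t\in[Q]$. Its $j$-th derivative is bounded by $C^{j+1}$ for a constant $C$. Its Taylor polynomial of degree $D/2$ at zero therefore has error $o(1)$ on $|\zeta|\le\sqrt N\log N$. Let $f(\zeta)=\sum_{j\le D}f_j\zeta^j$ be the square of this Taylor polynomial. Then $f\ge0$, $\sum_j|f_j|=O(1)$, and $f(\zeta)\in[1/(2t),1/t]$ with probability $1-o(1)$.

An outcome of working determines $D$ independent unbiased estimates $\zeta_j=\{b\}-N\{v_{i_j}s_{i_j}\}$ of $\zeta$, each of absolute value at most $N$. Pay nothing on $\omega_0$, and pay
\[
\frac12-\kappa\sum_{j=0}^Df_j\,\zeta_1\cdots\zeta_j
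\]
on the other outcomes. This lies in $[0,1]$ for large $N$, and its expectation is $1/2-\kappa f(\zeta)$. The agent works exactly when $f(\zeta)\le1/t$, and the principal then earns $\kappa f(\zeta)\ge0$. Thus $\OPT_1\ge\frac{\kappa}{Q}\big(\sum_t\frac1{2t}-o(1)\big)\ge\rho\,\LIN$.

\textbf{Soundness.} We follow Myerson's payment argument~\cite{myerson}. Fix a $\xi$-IC mechanism with $\xi=2^{-m}$. Let $\lambda(z,t)$ be the probability that it recommends working to $(z,t)$, and let $V(z,t)$ be the truthful utility of that type. Since $(z,t)$ can report $(z,t+1)$ and obey,
\[
V(z,t)\ge V(z,t+1)+\frac{\kappa\,\lambda(z,t+1)}{t(t+1)}-\xi,\qquad V(z,Q)\ge-\xi .
\]
The principal earns $\kappa\lambda(z,t)/t-V(z,t)$ from $(z,t)$. This is at most $\kappa\Psi(z,t)+Q\xi$, where $Q\xi=o(\kappa)$ and
\[
\Psi(z,t)=\frac{\lambda(z,t)}{t}-\sum_{j>t}\frac{\lambda(z,j)}{j(j-1)} .
\]
For every $z$, we have $\sum_t\Psi(z,t)=\lambda(z,1)\le1$. In the uniform case, $(z,t)$ is $o(1)$-close to a pair of independent variables, so $\E[\Psi]\le1/Q+o(1)$. If the theorem failed, we would have $\E[\Psi]\ge(1+\epsilon)/Q-o(1)$ in the structured case.

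Running the mechanism once on each type $(z,j)$ gives an unbiased estimate $\hat\Psi\in[-1,1]$ of $\Psi(z,t)$. Accepting with probability $(1+\hat\Psi)/2$ distinguishes the two cases with constant advantage in time polynomial in $m$. This contradicts Assumption~\ref{ass:lwe}.
\end{proof}

Since $\kappa\ge1/m$, the same instances also rule out IC algorithms with additive error $\epsilon$ and running time polynomial in both $m$ and $1/\epsilon$.

\section{Tractable Cases}\label{sec:easy}

We now show that an additive guarantee is achievable with few actions. Section~\ref{sec:pseudo} reduces the problem to constructing two polynomials for each type. Sections~\ref{sec:lp} and~\ref{sec:sdp} give two such constructions. Throughout, we fix an integer $H\ge1$ and $\epsilon\in(0,1)$, and we set $\eta=1/\lceil5/\epsilon\rceil$ and $\delta=\eta^2/8$.

\subsection{From Relaxations to Menus}\label{sec:pseudo}

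Write contracts as $Hx$ with $x\in[0,1]^\Omega$. For $\bw\in\Omega^j$ and $\sigma\in\{0,1\}^j$, let
\[
b_{\bw,\sigma}(x)=\prod_{i=1}^jx_{w_i}^{\sigma_i}(1-x_{w_i})^{1-\sigma_i}.
\]
This is the probability of seeing $\sigma$ when independent coins with biases $x_{w_1},\dots,x_{w_j}$ are tossed. Let $\mathcal H_d$ be the convex cone generated by these polynomials for $0\le j\le d$. Let $\mathcal S_d$ be the convex cone generated by the polynomials $b_{\bw,\sigma}f^2$ of degree at most $d$, where $f$ is any real polynomial.

We write $\mathcal C_d$ for either family of cones. Its elements are nonnegative on the cube, and $\mathcal C_d\cdot\mathcal C_{d'}\subseteq\mathcal C_{d+d'}$. The cone $\mathcal C_1$ contains every affine function that is nonnegative on the cube. For every monomial $y$ of degree at most $d$, both $y$ and $1-y$ belong to $\mathcal C_d$, the latter by telescoping.

\begin{definition}
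A \emph{pseudo-contract} is a linear functional $L$ on polynomials of degree at most $2d$ that is nonnegative on $\mathcal C_{2d}$ and has $L(1)=1$. A \emph{test} is a finite family $(\chi_\sigma)$ of polynomials in $\mathcal C_d$ whose sum is $1$.
\end{definition}

Evaluation at a point of the cube is a pseudo-contract, but a general pseudo-contract need not be a mixture of such evaluations. Nevertheless, $L$ turns each test into an actual lottery. With probability $L(\chi_\sigma)$, the lottery selects the contract
\[
p^\sigma_\omega=(1-\eta)H\,\frac{L(\chi_\sigma x_\omega)}{L(\chi_\sigma)}+\eta\,r_\omega\qquad(\omega\in\Omega).
\]
Since $0\le L(\chi_\sigma x_\omega)\le L(\chi_\sigma)$, we have $p^\sigma\in[0,H]^\Omega$, and indices of probability zero contribute nothing to the sums below. A set $\mathcal T$ of tests thus defines a menu.

Fix a type $\theta$, and define the affine functions $u_a(x)=u_\theta(Hx,a)$, $\pi_a(x)=\pi_\theta(Hx,a)$, and $u^\eta_a=u_a+\eta\pi_a$. A \emph{plan} consists of a test in $\mathcal T$ and an action $a(\sigma)$ for each of its indices. By linearity, it gives the agent and the principal, respectively,
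\[
L\Big(\sum_\sigma\chi_\sigma u^\eta_{a(\sigma)}\Big)\qquad\text{and}\qquad(1-\eta)\,L\Big(\sum_\sigma\chi_\sigma\pi_{a(\sigma)}\Big).
\]
We call $\sum_\sigma\chi_\sigma u^\eta_{a(\sigma)}$ the \emph{payoff polynomial} of the plan.

\begin{definition}\label{def:acc}
The set $\mathcal T$ is \emph{accurate} if, for every type $\theta$, one can compute in time $(md)^{O(d)}$ rational polynomials $\underline U_\theta$ and $\overline U_\theta$ such that:
\begin{enumerate}
\item $\underline U_\theta$ is a convex combination of payoff polynomials;
\item $\overline U_\theta-u_a\in\mathcal C_d$ for every action $a$;
\item on the cube, $\underline U_\theta\ge\max_au^\eta_a-e_\theta$ and $\overline U_\theta\le\max_au_a+e_\theta$, where $e_\theta=\delta(3+\max_au_a)$.
\end{enumerate}
\end{definition}

The next lemma is the key step. The polynomial $\Phi_\theta$ bounds the principal's utility from below under \emph{every} pseudo-contract, and it is almost tight at an optimal contract.

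\begin{lemma}\label{lem:round}
Let $\mathcal T$ be accurate, and let $\Phi_\theta=\frac{1-\eta}{\eta}(\underline U_\theta-\overline U_\theta)$.
\begin{enumerate}
\item For every pseudo-contract $L$, any plan that is within $\eta^2$ of optimal for type $\theta$ gives the principal at least $L(\Phi_\theta)-\eta$.
\item If $Hx^\star$ attains $\OPT_H$, then $\E_\theta[\Phi_\theta(x^\star)]\ge\OPT_H-2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By condition~1 of Definition~\ref{def:acc}, the plan satisfies $L(\sum_\sigma\chi_\sigma u^\eta_{a(\sigma)})\ge L(\underline U_\theta)-\eta^2$. By condition~2, $\sum_\sigma\chi_\sigma(\overline U_\theta-u_{a(\sigma)})\in\mathcal C_{2d}$, so $L(\sum_\sigma\chi_\sigma u_{a(\sigma)})\le L(\overline U_\theta)$. Subtracting gives
\[
\eta\,L\Big(\sum_\sigma\chi_\sigma\pi_{a(\sigma)}\Big)\ge L(\underline U_\theta-\overline U_\theta)-\eta^2,
\]
which proves the first claim.

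Let $a^\star$ be the response of $\theta$ to $Hx^\star$. At $x^\star$ we have $\max_au^\eta_a-\max_au_a\ge\eta\pi_{a^\star}$. Condition~3 then gives $\Phi_\theta\ge(1-\eta)(\pi_{a^\star}-2e_\theta/\eta)$ at this point. The two parties together obtain at most $1$ and $\OPT_H\ge0$, so $\E[e_\theta(x^\star)]\le4\delta=\eta^2/2$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:learn}
Let $\mathcal T$ be accurate, with $d\ge\max\{\sqrt n,\sqrt H,1/\eta\}$. From samples, one can compute in time $(md)^{O(d)}$ a pseudo-contract whose menu gives the principal at least $\OPT_H-\epsilon$ in expectation, whenever each type follows a plan within $\eta^2$ of optimal.
\end{lemma}

\begin{proof}
The polynomial $\Phi_\theta$ has degree at most $2d$ and is bounded by $O(H/\eta)$ on the cube. Markov's inequality for polynomials bounds each partial derivative by $8d^2$ times the supremum norm. Applying it repeatedly shows that the coefficients of $\Phi_\theta$ are at most $d^{O(d)}$ in absolute value. There are $m^{O(d)}$ coefficients. Hence the average $\hat\Phi$ of $\Phi_\theta$ over $(md)^{O(d)}$ samples satisfies $\E\|\hat\Phi-\Phi\|_1\le\eta$, where $\Phi=\E_\theta[\Phi_\theta]$ and the norm is taken on coefficients.

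Compute a pseudo-contract $L$ that maximizes $L(\hat\Phi)$ up to an error $\eta$. The variables are the values of $L$ on monomials. This is a linear program for $\mathcal H$ and a semidefinite program for $\mathcal S$, of size $m^{O(d)}$; the numerical details of the latter are in the Appendix. All the variables lie in $[0,1]$, and evaluation at $x^\star$ is feasible. Therefore
\[
\E[L(\Phi)]\ge\E[L(\hat\Phi)]-\eta\ge\E[\hat\Phi(x^\star)]-2\eta=\Phi(x^\star)-2\eta .
\]
By Lemma~\ref{lem:round}, the principal obtains at least $\OPT_H-5\eta\ge\OPT_H-\epsilon$.
\end{proof}

\subsection{Constant Number of Actions}\label{sec:lp}

The simplest tests let the agent name $d$ outcomes and see one coin toss for each.

\begin{theorem}\label{thm:lp}
There is an IC design algorithm that receives samples from an arbitrary prior, runs in time $(md)^{O(d)}$ for $d=O(nH^2\epsilon^{-4}\log n)$, and has value at least $\OPT_H-\epsilon$. It outputs an explicit menu of $m^d$ lotteries over contracts in $[0,H]^\Omega$.
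\end{theorem}

\begin{proof}
Let $k=\lceil H^2\ln n/(2\delta^2)\rceil$ and $d=nk$. We use the cones $\mathcal H$ and the tests $(b_{\bw,\sigma})_\sigma$ for $\bw\in\Omega^d$. By Lemma~\ref{lem:learn}, it suffices to show that they are accurate, since best plans can be found exactly by enumeration.

Given $\theta$, form a random $\bw$ by drawing $k$ independent outcomes from each $F_{\theta,a}$. Let $\hat y_a(\sigma)$ be the average of the $k$ bits of $\sigma$ that belong to $a$. Let $\hat u_a(\sigma)$ and $\hat u^\eta_a(\sigma)$ be obtained from $u_a$ and $u^\eta_a$ by substituting $\hat y_a(\sigma)$ for $y_a=\langle F_{\theta,a},x\rangle$. Let $\hat a(\sigma)$ maximize $\hat u^\eta_a(\sigma)$, and define
\[
\underline U_\theta=\E_\bw\sum_\sigma b_{\bw,\sigma}\,u^\eta_{\hat a(\sigma)},\qquad
\overline U_\theta=\E_\bw\sum_\sigma b_{\bw,\sigma}\max_a\hat u_a(\sigma).
\]
Condition~1 is immediate. The estimates are unbiased, so $u_a=\E_\bw\sum_\sigma b_{\bw,\sigma}\hat u_a(\sigma)$ as polynomials. Hence $\overline U_\theta-u_a$ is a nonnegative combination of the $b_{\bw,\sigma}$, which is condition~2.

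Now fix $x$ in the cube, and draw $\sigma$ with probability $b_{\bw,\sigma}(x)$. Each $\hat y_a$ is an average of $k$ independent Bernoulli variables with mean $y_a$. By Hoeffding's lemma, both $\E\max_a(\hat y_a-y_a)$ and $\E\max_a(y_a-\hat y_a)$ are at most $\sqrt{\ln n/(2k)}\le\delta/H$. It follows that $\overline U_\theta\le\max_au_a+\delta$ and
\[
\underline U_\theta\ge\E\max_a\hat u^\eta_a-\E\max_a(\hat u^\eta_a-u^\eta_a)\ge\max_au^\eta_a-\delta .
\]
This is condition~3.
\end{proof}

\subsection{Growing Number of Actions}\label{sec:sdp}

The previous tests examine every action separately. Sums of squares can locate a near-best action with degree about $\sqrt n$, and they can certify that no action is much better.\footnote{The proofs of Lemma~\ref{lem:max} and Theorem~\ref{thm:sdp} are in the Appendix.}

\begin{lemma}\label{lem:max}
Let $B\ge3$ be an integer, let $\rho\in(0,1/10]$ be the reciprocal of an integer, and let $(v_a)_{a\in A}$ be rational affine functions from the cube to $[1,B]$. For some $d=O(\sqrt{nB}\,\rho^{-7/2}\log^2(nB/\rho))$, one can compute in time $(md)^{O(d)}$ a test $(\chi_a)_{a\in A}$ in $\mathcal S_d$ and a polynomial $Z$ such that $Z-v_a\in\mathcal S_d$ for all $a$ and, on the cube,
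\[
\sum_a\chi_av_a\ge(1-O(\rho))\max_av_a,\qquad Z\le(1+O(\rho))\max_av_a .
\]
\end{lemma}

\begin{theorem}\label{thm:sdp}
For every $\xi\in(0,1/2)$, there is a $\xi$-IC design algorithm that receives samples from an arbitrary prior and has value at least $\OPT_H-\epsilon$. Its running time is $(md)^{O(d)}\,\mathrm{poly}(\log(1/\xi))$ for $d=O(\sqrt{nH}\,\epsilon^{-7}\log^2(nH/\epsilon))$.
\end{theorem}

\section{Discussion}

Randomized menus remove the computational case for linear contracts when types can be listed. For large type spaces, that case holds again under subexponential LWE, and it holds against every tractable mechanism. With a constant number of actions, however, the principal can efficiently match the best bounded contract up to any additive constant. She does so by offering a menu whose entries are only locally consistent with a contract.

Some questions remain. We do not determine how fast the exponent must grow with $n$, and a gap separates Theorem~\ref{thm:prg} from Theorem~\ref{thm:sdp}. Our algorithms compete with bounded single contracts, and we do not know whether a sampling circuit allows one to remove the bound on payments for constant $n$. Finally, our results concern mechanisms, and they do not settle what single contracts can achieve on listed priors with few actions.

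\appendix
\section{Proofs Omitted from Section~\ref{sec:easy}}

We use the Markov--Luk\'acs theorem. A polynomial of degree $k$ that is nonnegative on $[\alpha,\beta]$ has the form $f_1^2+(t-\alpha)(\beta-t)f_2^2$ or $(t-\alpha)f_1^2+(\beta-t)f_2^2$, with each term of degree at most $k$. It has the following consequence.
\begin{quote}
$(\ast)$ If $g-\alpha$ and $\beta-g$ belong to $\mathcal S_e$, and $\psi$ has degree $k$ and is nonnegative on $[\alpha,\beta]$, then $\psi(g)\in\mathcal S_{ke}$.
\end{quote}
We write $T_k$ for the Chebyshev polynomial of degree $k$.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\tau_j=(1+\rho)^j$, let $J$ be the least index with $\tau_J\ge B$, and let $\beta=\rho^2/(10nBJ)$.

\textbf{First step: thresholds.} For $j\in[J]$, we construct a polynomial $\phi_j:[1,B]\to[0,1]$ that is at most $\beta$ for $t\le\tau_{j-1}$ and at least $1-\beta$ for $t\ge\tau_j$. Let $k_0=\lceil\sqrt B\rceil$ and
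\[
f_j(t)=\frac14\left(3-T_{k_0}\Big(1+\frac{\tau_j-t}{k_0^2\tau_j}\Big)\right).
\]
The argument of $T_{k_0}$ lies in $[0,1+k_0^{-2}]$, where $-1\le T_{k_0}\le\cosh\sqrt2<3$. So $f_j\in[0,1]$, and $f_j\ge1/2$ for $t\ge\tau_j$. Since $T_{k_0}(1+y)\ge1+k_0^2y$ for $y\ge0$, we have $f_j\le1/2-\rho/8$ for $t\le\tau_{j-1}$. Let $\phi_j(t)$ be the probability that at least a fraction $1/2-\rho/16$ of $\lceil128\rho^{-2}\ln(1/\beta)\rceil$ independent coins with bias $f_j(t)$ land heads. Hoeffding's inequality gives the required bounds.

Let $s_j=\sum_a\phi_j(v_a)$. By $(\ast)$, the polynomials $\phi_j(v_a)$, $1-\phi_j(v_a)$, $s_j$, and $n-s_j$ belong to $\mathcal S_e$ for $e=O(\sqrt B\rho^{-2}\log(1/\beta))$.

\textbf{Second step: an approximate OR.} Let $k$ be the least odd integer with $k\ge\sqrt{n/\rho}$, and define
\[
h(s)=1-\frac{n\,T_k(\sqrt{s/n})^2}{k^2s}.
\]
This is a polynomial of degree $k-1$ with $h(0)=0$. On $[0,n]$ it satisfies
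\[
0\le h(s)\le1,\qquad s(1-h(s))\le\rho,\qquad h(s)\le4s/\rho .
\]
The first two bounds follow from $|T_k(y)|\le\min\{1,k|y|\}$ on $[-1,1]$. The last follows from Markov's inequality $|h'|\le k^2/n\le4/\rho$. Thus $\tilde h(s)=h(s)+s(1-h(s))$ is at most $\min\{1+\rho,5s/\rho\}$ on $[0,n]$.

\textbf{Third step: the upper bound.} Define
\[
Z=\tau_1+\frac1{1-\beta}\sum_{j=1}^J(\tau_{j+1}-\tau_j)\,\tilde h(s_j).
\]
For every action $a$, we have the identity
\[
\tilde h(s_j)-\phi_j(v_a)=h(s_j)\big(1-\phi_j(v_a)\big)+\big(1-h(s_j)\big)\sum_{a'\ne a}\phi_j(v_{a'}),
\]
whose right-hand side belongs to $\mathcal S_{ke}$ by $(\ast)$. Moreover, the univariate polynomial
\[
\tau_1+\frac1{1-\beta}\sum_{j=1}^J(\tau_{j+1}-\tau_j)\phi_j(t)-t
\]
is nonnegative on $[1,B]$. Indeed, for $t\in[\tau_i,\tau_{i+1})$, the constant and the terms with $j\le i$ add up to at least $\tau_{i+1}$. Applying $(\ast)$ once more gives $Z-v_a\in\mathcal S_{ke}$.

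Fix a point of the cube, and let $v=\max_av_a\in[\tau_i,\tau_{i+1})$. For $j\ge i+2$ we have $s_j\le n\beta$, so $\tilde h(s_j)\le5n\beta/\rho$. For the other $j$ we use $\tilde h\le1+\rho$. Since $\tau_{J+1}\le2B$,
\[
(1-\beta)Z\le(1+\rho)\tau_{i+2}+10nB\beta/\rho\le(1+\rho)^3v+\rho .
\]
As $v\ge1$ and $\beta\le\rho$, this gives $Z\le(1+O(\rho))v$.

\textbf{Fourth step: the test.} Define
\[
\chi_a=\sum_{j=1}^J\phi_j(v_a)\,\frac{h(s_j)}{s_j}\prod_{j'>j}\big(1-h(s_{j'})\big),
\]
and add $\prod_j(1-h(s_j))$ to the polynomial of one fixed action. The function $h(s)/s$ is a polynomial that is nonnegative on $[0,n]$, so $\chi_a\in\mathcal S_{Jke}$. The sum of the $\chi_a$ telescopes to $1$. At a point of the cube, the test scans $j=J,\dots,1$, stops at $j$ with probability $h(s_j)$, and then selects $a$ with probability $\phi_j(v_a)/s_j$.

If $i=0$, every $v_a$ is at least $v/(1+\rho)$. If $i\ge1$, then $s_i\ge1/2$, so the scan passes level $i$ with probability at most $1-h(s_i)\le2\rho$. It stops at a level $j\ge i$ and selects an action with $v_a\le\tau_{i-1}$ with probability at most $4nJ\beta/\rho\le\rho$. With probability at least $1-3\rho$, therefore, the selected action has $v_a\ge v/(1+\rho)^2$.

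We take $d=Jke$. All the polynomials are explicit and rational, and they can be expanded in time $(md)^{O(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Let $\mathcal T$ consist of all the tests in $\mathcal S_d$ that are indexed by $A$. Apply Lemma~\ref{lem:max} with $B=H+2$ and $\rho$ a sufficiently small constant multiple of $\delta$. Applied to the functions $u^\eta_a+2$, it gives a test, and we set $\underline U_\theta=\sum_a\chi_au^\eta_a$. Applied to the functions $u_a+2$, it gives a polynomial $Z$, and we set $\overline U_\theta=Z-2$. Both families of functions take values in $[1,B]$ and are at most $3+\max_au_a$. Hence $\mathcal T$ is accurate, and Lemma~\ref{lem:learn} provides a pseudo-contract $L$.

In any plan, the indices assigned to the same action can be merged by adding their polynomials. So a best plan maximizes $L(\sum_a\chi_au^\eta_a)$ over $\chi\in\mathcal T$. On report $\theta$, the mechanism solves this problem up to an error $\min\{\xi,\eta^2\}$. It draws $a$ with probability $L(\chi_a)$ and returns $(p^a,a)$. Every misreport, followed by any choice of actions, is itself a plan. Thus the mechanism is $\xi$-IC, and its value is at least $\OPT_H-\epsilon$.

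It remains to check that both semidefinite programs can be solved with exactly feasible rational solutions. Positive semidefiniteness has an exact separation oracle. The ellipsoid method~\cite{gls} therefore applies, given an outer bound and a strictly feasible point of polynomial bit length.

For the program in Lemma~\ref{lem:learn}, the variables lie in $[0,1]$, and each quadratic form $f\mapsto L(b_{\bw,\sigma}f^2)$ must be positive semidefinite. Integration over the cube is a rational pseudo-contract that makes all these forms positive definite.

For the agent's program, the variables are the Gram matrices representing each $\chi_a$, subject to the linear identity $\sum_a\chi_a=1$. Integrating this identity over the cube bounds them, by the positive definiteness just noted. For a strictly feasible point, set every Gram matrix to a small multiple of the identity, so that the resulting sum $f$ has $\|f\|_1\le1$. Then $1-f\in\mathcal H_d$, and we add its representation to one of the $\chi_a$. All these numbers have bit length $(md)^{O(d)}$, which gives the stated running time.
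\end{proof}

\end{document}
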